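# Optimality of Alternating Designs in Randomized Controlled Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study how to assign half of a random sample to treatment when nothing is known about how a covariate predicts the outcomes. Among all designs that use the ranks of the covariate, sorting the units and alternating treatment minimizes the mean-squared error (MSE) of the difference-in-means estimator, up to an explicit remainder of order $\log N/N^2$. This holds at every sample size $N$ and separately for every bounded regression function, without monotonicity or smoothness. Pairing adjacent units is the best stratification in the same sense, but its MSE can be nearly four times as large. Designs that use covariate values cannot offer a better guarantee that survives rescaling the covariate. With several covariates and monotone outcomes, alternating along chains is minimax among all designs, up to a remainder of order $1/N^2$. A blocked version of alternation supports uniformly valid, asymptotically exact inference.

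---

This paper asks how to assign treatment in a randomized controlled trial (RCT) when the researcher can order the units by a covariate but does not know how that covariate relates to the outcomes.

Bai (2022) finds the best stratified design for a researcher who knows the index function $E[Y(1)+Y(0)\mid X]$: sort on that function and pair neighbors. The design is feasible when $X$ is a scalar and the function is known to be monotone. Three questions remain. Is any design optimal when the function is unknown and unrestricted? Is stratification the right class of designs? What replaces sorting when the function is monotone in several covariates?

Conditional on the covariates, the answer to the first question is no, since each design is good for some functions and bad for others. I show that the answer changes once the MSE also averages over the sampling of the units. A design that sees only ranks cannot see the random gaps between neighboring units, and so cannot tailor itself to a particular function. One design is then best for all functions at once. It sorts the units, tosses a coin for the first, and alternates.

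In Section 2, I derive two finite-sample efficiency bounds. Each adds an explicit term to the bound of Hahn (1998). The term is $\Lambda_{2N}$ for all rank-based designs, and alternation attains it. It is $\Lambda_N$ for rank-based stratifications, and pairing attains it. Alternation therefore balances the sample as well as pairing would with twice as many units to match.

In Section 3, I turn to multiple covariates. Under monotonicity, the minimax risk over all designs is determined by the largest number of mutually incomparable units, and alternation along chains attains it. Section 4 provides inference. Section 5 shows that the regime in which these distinctions matter includes the simulation study of Bai (2022). Section 6 concludes.

**Related Literature.** Systematic assignment has long had advocates (Student, 1938). The closest optimality results come from survey sampling. Cochran (1946) shows that systematic sampling beats stratified sampling on average over stationary populations with a convex, decreasing correlogram, and Hájek (1959) shows that it is optimal in that model. I impose no such model: the regression function is fixed and arbitrary. Jobson et al. (2024) propose sorting and alternating in experiments. Arbour, Dimmery and Rao (2021) two-color a spanning tree, which for a scalar covariate amounts to alternation.

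Kallus (2018, 2021) studies minimax designs conditional on the covariates. Kapelner, Krieger and Azriel (2022) show that pairing is minimax when the ordering of the index function is known. Theorem 3.1 treats a known partial ordering, where their conclusion fails. Cytrynbaum (2026) obtains minimax rates for the excess over Hahn's bound on smoothness classes, and constructs designs based on Harshaw et al. (2024). My bounds concern the same excess. They cover rank-based designs, but hold distribution by distribution and have the exact constant. Athey and Imbens (2017) show that stratification cannot hurt when units are sampled from large strata. Theorem 2.3 gives a counterpart for pairs formed within the sample.

## 1 Setup and Notation

There are $N=2n$ units, and $(Y_i(1),Y_i(0),X_i)$ are i.i.d. with distribution $Q$. Let $D_i\in\{0,1\}$ be treatment status and $Y_i=Y_i(D_i)$. Define
$$Z_i=2D_i-1,\qquad T_i=Y_i(1)-Y_i(0),\qquad G_i=Y_i(1)+Y_i(0).$$
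The parameter is $\theta=E[T_i]$.

Until Section 3, $X_i$ is a scalar, such as a baseline outcome or a fixed index. Let $U_i$ be its population quantile, with atoms split by independent tie-breakers, so that $U_i$ is uniform on $(0,1)$. The researcher sees the ordering of the $U_i$ without knowing $Q$. Write $U_{(1)}<\dots<U_{(N)}$ for the order statistics, and use the subscript $[k]$ for the unit of rank $k$. Define
$$g(u)=E[G_i\mid U_i=u].$$

**Assumption 1.1.** Given the covariates and tie-breakers, $(Z_1,\dots,Z_N)$ is independent of the potential outcomes, has mean zero, and satisfies $\sum_iZ_i=0$.

**Assumption 1.2.** The potential outcomes have finite variances, and $g$ takes values in an interval of length $B$.

A *design* is any measurable assignment rule satisfying Assumption 1.1. It is *ordinal* if $(Z_{[1]},\dots,Z_{[N]})$ is independent of $(U_{(1)},\dots,U_{(N)})$. Every rule that uses only ranks is ordinal. Examples include complete randomization, strata defined by sample quantiles, matched sets of four, and rerandomization or the Gram–Schmidt walk applied to functions of the ranks. Two ordinal designs play a special role:

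- *Pairing* uses the strata $\{[1],[2]\},\{[3],[4]\},\dots$, with an independent coin for each.
- *Alternation* sets $Z_{[k]}=(-1)^k\epsilon$ for one fair sign $\epsilon$.

The difference-in-means estimator equals $\hat\theta=N^{-1}\sum_i(T_i+Z_iG_i)$. Write $G_i=g(U_i)+(G_i-g(U_i))$. Assumption 1.1 makes all cross terms vanish, so under a design $\sigma$,
$$N\cdot\mathrm{MSE}(\sigma)=V^*+\mathcal V(\sigma),\qquad \mathcal V(\sigma)=\frac1NE\Big[\Big(\sum_iZ_ig(U_i)\Big)^2\Big].\tag{1}$$
Here $V^*=\mathrm{Var}[T_i]+E[\mathrm{Var}[G_i\mid U_i]]$ is Hahn's bound. This decomposition is standard, and I call $\mathcal V$ the *excess variance*. Complete randomization has $\mathcal V=\mathrm{Var}[g(U_i)]$.

Integrals without limits are over $t\in(0,1)$. The density of $U_{(k)}$ is
$$p_k(t)=N\binom{N-1}{k-1}t^{k-1}(1-t)^{N-k},$$
and $\sum_kp_k=N$. Let $\Psi$ be the set of Lipschitz functions on $[0,1]$ that vanish at both endpoints.

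## 2 Optimal Design

Let $g_j=\int g(t)\sqrt2\cos(\pi jt)\,dt$. For $\kappa\ge1$, define
$$\Lambda_\kappa=\sum_{j\ge1}\frac{\pi^2j^2}{\kappa^2+\pi^2j^2}\,g_j^2=\min_f\Big\{\int(g-f)^2+\frac1{\kappa^2}\int f'^2\Big\},\tag{2}$$
where the minimum is over absolutely continuous $f$. Thus $\Lambda_\kappa$ measures the variation of $g$ that remains after smoothing at scale $1/\kappa$.

### 2.1 All Ordinal Designs

The argument has two intermediate results. The first evaluates pairing and alternation. Let $g^\circ$ be the 1-periodic extension of $g$ and $\tilde g$ its even 2-periodic extension. Set
$$\omega^\circ(t)=\frac12\int_0^1(g^\circ(u+t)-g(u))^2du,\qquad \omega(t)=\frac14\int_{-1}^1(\tilde g(u+t)-\tilde g(u))^2du.$$

**Lemma 2.1.** *Suppose $\int g^2<\infty$, and let $\beta\sim\mathrm{Beta}(1,N-1)$. Then*
$$\mathcal V(\mathrm{alt})=E[\omega^\circ(\beta/2)],\qquad \mathcal V(\mathrm{pair})=E[\omega(\beta)].$$
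*Under Assumption 1.2, both $|\mathcal V(\mathrm{alt})-\Lambda_{2N}|$ and $|\mathcal V(\mathrm{pair})-\Lambda_N|$ are at most $3B^2/(2N)$.*

To see the source of the factor of two, take two units at quantile distance $t$. Under pairing, their assignments are correlated only if no unit falls between them, which has probability about $e^{-Nt}$. Under alternation, their correlation is set by the parity of the number of units between them, and it decays like $e^{-2Nt}$.

The second result is the main step. It bounds the imbalance of an arbitrary assignment of treatments to ranks.

**Lemma 2.2.** *For every bounded $g$, every $z\in\{-1,1\}^N$ and every $\psi\in\Psi$,*
$$\mathrm{Var}\Big[\sum_kz_kg(U_{(k)})\Big]\ge 2N\int g\psi'-N\int\psi'^2-\sum_{k=2}^N I\{z_k\ne z_{k-1}\}\,c_k(\psi),$$
*where*
$$c_k(\psi)=2\int p_k\,\frac{k-1}{t}\Big(\frac kt+\frac{N-k+2}{1-t}\Big)\psi^2\ \ge0.$$

The assignment enters only through the places where it switches arms, and every switch lowers the bound. The bound is therefore smallest under alternation, whatever $g$ may be.

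Since $p_k(k-1)/t$ equals $N(N-1)$ times the $\mathrm{Binomial}(N-2,t)$ probability of $k-2$,
$$\frac1N\sum_{k=2}^Nc_k(\psi)=4(N-1)\int\Big(N-2+\frac1{t(1-t)}\Big)\psi^2.\tag{3}$$
Define
$$\Phi_\kappa(\psi)=2\int g\psi'-\int\psi'^2-\int\Big(\kappa^2+\frac{2\kappa}{t(1-t)}\Big)\psi^2.$$
For an ordinal design, condition on the assignment to ranks and bound the second moment in (1) below by the variance. Lemma 2.2 and (3) give $\mathcal V(\sigma)\ge\Phi_{2N}(\psi)$ for every $\psi\in\Psi$. Lemma B.2 constructs $\psi_\kappa\in\Psi$ such that
$$\Phi_\kappa(\psi_\kappa)\ge\Lambda_\kappa-\Big(\frac32+\log N\Big)\frac{B^2}N\qquad\text{for }\kappa\in\{N,2N\}.\tag{4}$$
Together with Lemma 2.1, this proves the main theorem.

**Theorem 2.1.** *Suppose Assumption 1.2 holds. For every even $N$ and every ordinal design $\sigma$,*
$$\mathcal V(\sigma)\ge\Lambda_{2N}-\Big(\frac32+\log N\Big)\frac{B^2}N,$$
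*and*
$$\mathrm{MSE}(\mathrm{alt})\le\mathrm{MSE}(\sigma)+\frac{(3+\log N)B^2}{N^2}.$$

Both sides are evaluated at the same $Q$. No worst case or prior over $g$ is involved, so the same design serves every outcome variable in the trial.

Alternation is also essentially the only design with this property.

**Corollary 2.1.** *For $g(u)=\cos(\pi Nu)$ and every ordinal design $\sigma$,*
$$\mathcal V(\sigma)\ge\mathcal V(\mathrm{alt})+\frac{E[\#\{k:Z_{[k]}=Z_{[k-1]}\}]}{30N}-\frac{4(3+\log N)}N.$$

Hence a design whose MSE is uniformly within $o(1/N)$ of the optimum must alternate at all but $o(N)$ ranks on average.

### 2.2 Stratified Designs

Under stratified randomization, $\rho_{ij}=-E[Z_{[i]}Z_{[j]}]$ is nonnegative for all $i\ne j$. Assumption 1.1 gives $\sum_{j\ne i}\rho_{ij}=1$. For an ordinal design it follows that
$$N\mathcal V(\sigma)=\sum_{i<j}\rho_{ij}\,E[(g(U_{(i)})-g(U_{(j)}))^2].\tag{5}$$
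The next lemma charges each rank a cost that it cannot avoid, whichever rank it is matched with.

**Lemma 2.3.** *For bounded $g$ and $\psi\in\Psi$, define*
$$d_k=2\int g\,(p_k\psi)'-\int p_k\psi'^2-\int p_kW_k\psi^2,$$
$$W_k(t)=\frac{(k-1)(N-k)+N-1}{t(1-t)}+\frac{k-1}{t^2}+\frac{N-k}{(1-t)^2}.$$
*Then $E[(g(U_{(i)})-g(U_{(j)}))^2]\ge d_i+d_j$ for all $i\ne j$.*

Binomial moments give
$$\frac1N\sum_kp_kW_k=(N-1)\Big(N-2+\frac2{t(1-t)}\Big).$$
So if all $\rho_{ij}\ge0$, then (5) yields $\mathcal V(\sigma)\ge N^{-1}\sum_kd_k\ge\Phi_N(\psi)$. Applying (4) and Lemma 2.1 proves the following.

**Theorem 2.2.** *Suppose Assumption 1.2 holds. Let $\sigma$ be an ordinal design under which no two of the $Z_{[k]}$ are positively correlated, such as any stratification based on ranks. Then*
$$\mathcal V(\sigma)\ge\Lambda_N-\Big(\frac32+\log N\Big)\frac{B^2}N,\qquad \mathrm{MSE}(\mathrm{pair})\le\mathrm{MSE}(\sigma)+\frac{(3+\log N)B^2}{N^2}.$$

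Within this class, and up to the remainder, the recommendation of Bai (2022) to pair on the baseline outcome does not need monotonicity.

**Remark 2.1.** By (2), $\Lambda_{2N}\le\Lambda_N\le4\Lambda_{2N}$. Suppose $Y(1)=Y(0)=\cos(\pi jU)$ and $\pi j/N\to\xi>0$. Then $V^*=0$, and the MSE of the best rank-based stratification, divided by that of alternation, converges to $(4+\xi^2)/(1+\xi^2)$. Restricting attention to stratification can thus cost any factor below four at first order. ∎

**Remark 2.2.** Some remainder is necessary in Theorem 2.1. For $g(u)=u$, the Dirichlet law of uniform spacings gives
$$N\mathcal V(\mathrm{alt})=\frac N{4(N+1)},\qquad N\mathcal V(\mathrm{pair})=\frac N{(N+1)(N+2)},$$
so pairing has the smaller MSE by about $1/(4N^2)$. I do not know whether the logarithm can be removed.

For a fixed $g$, both $\Lambda_N$ and $\Lambda_{2N}$ tend to zero, so fixed-distribution asymptotics cannot distinguish the two designs. Theorems 2.1 and 2.2 identify the optimal excess variance, with its constant, whenever it is of larger order than $\log N/N$. ∎

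Two comparisons hold with no remainder.

**Theorem 2.3.** *Suppose the potential outcomes have finite variances, and let $N$ be even.*

*(a) The MSE under alternation is at most that under complete randomization.*

*(b) The MSE under pairing is at most that under any stratification into fixed blocks of consecutive ranks, including complete randomization.*

The classical objection to systematic designs is that the outcome might oscillate in step with the assignment. Part (a) shows that under random sampling no fixed $g$ can do this on average, however fast it oscillates.

### 2.3 Designs That Use Covariate Values

The scale on which a test score or an index is reported is often arbitrary. For continuous $X_i$ and strictly increasing $\phi:(0,1)\to\mathbf R$, let $Q_\phi$ be the distribution obtained from $Q$ by reporting $\phi(U_i)$ in place of $X_i$. The MSE of an ordinal design does not depend on $\phi$.

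**Theorem 2.4.** *Suppose Assumption 1.2 holds and $X_i$ is continuously distributed. For every design $\sigma$, ordinal or not,*
$$\sup_\phi\mathrm{MSE}(\sigma;Q_\phi)\ge\mathrm{MSE}(\mathrm{alt};Q)-\frac{(3+\log N)B^2}{N^2}.$$
*If $\sigma$ is stratified, with strata depending on the covariates in any way, the same holds with pairing in place of alternation.*

Up to the remainder, alternation is therefore minimax among all designs over every family of such distributions that is closed under rescaling. Any larger gain requires information about the scale, such as smoothness in the reported units.

## 3 Multiple Covariates

### 3.1 Ordering by an Index

Let $X_i\in\mathbf R^p$. Section 2 applies to $h(X_i)$ for any measurable index $h$. It also applies conditionally on an independent pilot used to estimate $h$, however small or misleading that pilot is.

If $h$ is one-to-one, as when units are ordered along a space-filling curve, then $V^*$ is Hahn's bound for the full vector $X_i$. Even a smooth function of $X_i$ is then typically a rough function of $U_i$. Indeed, Theorem 3.1 of Cytrynbaum (2026) shows that every pairing rule has excess variance at least a constant times $N^{-2/p}$ under some linear model on $[0,1]^p$ with bounded coefficients. By Lemma 2.1 and Remark 2.1, for fixed $p\ge3$ the same order of lower bound applies to $\Lambda_N$ and $\Lambda_{2N}$ in those models. The remainder is then negligible relative to both.

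### 3.2 Monotone Outcomes

In this subsection, let $g(x)=E[G_i\mid X_i=x]$. Let $\mathbf G$ be the set of functions on $\mathbf R^p$ that are weakly increasing in each coordinate and take values in an interval of length $B$. As in Bai (2022), I condition on the covariates. The design affects the conditional MSE only through $R(\sigma,g)/N^2$, where
$$R(\sigma,g)=E\Big[\Big(\sum_iZ_ig(X_i)\Big)^2\,\Big|\,X_1,\dots,X_N\Big].$$
Call two units *comparable* if one has weakly larger values of all covariates. A *chain* is a set of mutually comparable units. *Chain alternation* is defined as follows.

(a) Pair off units with identical covariates for as long as possible, and randomize within those pairs.

(b) Let $w$ be the largest number of mutually incomparable units among those remaining. Partition the remaining units into $w$ chains. Such a partition exists by the theorem of Dilworth (1950) and can be found by bipartite matching (Fulkerson, 1956).

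(c) Alternate along each chain. Assign the top units of the odd-length chains by complete randomization. Independently do the same for the even-length chains, adding one empty chain if their number is odd.

The number of odd-length chains is even, so Assumption 1.1 holds.

**Theorem 3.1.** *For every even $N$, every $p$ and every realization of the covariates,*
$$\frac{B^2w}4\le\inf_\sigma\sup_{g\in\mathbf G}R(\sigma,g)\le\sup_{g\in\mathbf G}R(\mathrm{chain},g)\le\frac{B^2(w+5)}4,$$
*where the infimum is over all designs. If the sample consists of $w$ mutually incomparable chains of $\ell$ distinct points each, then every stratified design, and every mixture of them, has worst-case risk at least $B^2w\ell/(2(\ell+1))$.*

With two or more covariates, stratification can thus lose a factor approaching two. For two independent continuous covariates, $w/\sqrt N\to2$ in probability (Logan and Shepp, 1977; Vershik and Kerov, 1977), so the minimax value of $R$ is asymptotic to $B^2\sqrt N/2$.

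## 4 Asymptotic Results and Inference

I return to a scalar covariate or index. Alternation uses a single coin, which leaves no room for a randomization test. The following ordinal design, *blocked alternation*, has the same first-order precision and many coins.

(a) Cut the sorted sample into consecutive blocks of even length $L$. Any leftover units form a shorter final block.

(b) Choose $K$ full blocks uniformly at random, and use complete randomization within each of these *audit blocks*.

(c) Alternate within every other block, with independent coins.

Mixing systematic and random selection to estimate a variance is an idea from survey sampling (Zinger, 1980). The estimator here applies the alternating contrast to the audit blocks, where it acts as a placebo:
$$\hat V=\frac4{KL}\sum_{b\text{ audited}}\Big(\sum_{k\in b}(-1)^k\big(Y_{[k]}-D_{[k]}\hat\theta\big)\Big)^2.$$

**Theorem 4.1.** *Let $Q_N$ be any sequence of distributions with uniformly bounded potential outcomes, and let $V_N=V^*+\Lambda_{2N}$ be evaluated at $Q_N$. Suppose $L\to\infty$, $K/L\to\infty$ and $KL/N\to0$. Under blocked alternation,*
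$$N\cdot\mathrm{MSE}-V_N\to0,\qquad \hat V-V_N\overset P\to0.$$
*If in addition $\liminf V_N>0$, then $\sqrt N(\hat\theta-\theta)/\hat V^{1/2}$ converges in distribution to a standard normal.*

The conditions allow, for example, $L\approx N^{1/4}$ and $K\approx N^{1/2}$. Because $Q_N$ is arbitrary, the usual confidence interval has asymptotically exact coverage uniformly over these distributions, and its length reflects the bound in Theorem 2.1. In contrast with Bai (2022) and Bai, Romano and Shaikh (2022), no Lipschitz condition is needed, and neighboring units need not have similar expected outcomes.

## 5 Revisiting the Simulation Evidence

This section compares the formulas with published numbers. It reports no new simulations.

The simulation in Bai (2022) draws about $N$ units with replacement from a dataset of $N$ units. If an index takes distinct values on the dataset, then $g$ is a step function on $N$ cells of width $1/N$. It therefore varies at exactly the scale where $\Lambda_N$ and $\Lambda_{2N}$ differ.

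Suppose the index is uninformative, in the sense that the cells are in uniformly random order. Averaged over that order, for $t\le1/2$,
$$\omega^\circ(t)=\frac N{N-1}\,\mathrm{Var}[g(U_i)]\min\{Nt,1\}.$$
By (7) and Lemma B.2, the average of $\Lambda_{cN}/\mathrm{Var}[g(U_i)]$ tends to $(1-e^{-c})/c$, provided $g$ stays bounded and its variance stays away from zero.

In that paper's Model 1, $Y(1)=Y(0)$, so $V^*=0$. The predicted MSE relative to complete randomization is then $1-e^{-1}\approx0.63$ for pairing and $(1-e^{-2})/2\approx0.43$ for alternation. For pairing on the pilot-based index, the ratios implied by that paper's supplementary tables are
$$0.66,\ 0.61,\ 0.50,\ 0.39,\ 0.64,\ 0.60,\ 0.65,\ 0.59,\ 0.60,\ 0.66.$$
Eight of the ten lie within $0.05$ of the prediction, whereas Hahn's bound would predict zero.

This suggests that duplicated units account for much of the gain reported for that design. In the uninformative benchmark, alternating on the same index lowers the MSE by a further 32%.

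## 6 Discussion and Recommendations for Empirical Practice

A researcher who sorts a random sample and then pairs can lose very little by alternating instead. When $V^*$ is bounded away from zero, the largest possible loss is worth $O(\log N)$ observations, while the gain can be worth a constant fraction of the sample. The gain is largest when the expected outcome varies quickly along the ordering, as happens with many small cells or when several covariates are compressed into one order. When it varies slowly, the choice matters little. For inference I recommend the blocked version. With a few covariates whose directions of effect are known, I recommend chain alternation for precision; Theorem 4.1 does not cover that design.

The results concern the difference-in-means estimator with half of the units treated. Apart from Theorem 3.1, they rely on random sampling and do not apply to a fixed list, such as equally spaced plots, where periodicity remains a danger. Other treated fractions, and the logarithm in Theorem 2.1, are left open.

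## A Proofs of Main Results

Throughout, $\eta$ is a standard exponential variable, $U_{(0)}=0$ and $U_{(N+1)}=1$. The operator $M_s$ is defined in Lemma B.1. I use the standard fact that, given the order statistics outside a block of consecutive ranks, the block is an ordered i.i.d. sample from the interval between its neighbors.

In Lemmas 2.2 and 2.3 it suffices to treat $\psi$ with compact support in $(0,1)$, so that integration by parts produces no boundary terms. For general $\psi\in\Psi$, multiply by a piecewise linear cutoff that vanishes within $\delta$ of the endpoints and equals one beyond $2\delta$. Since $|\psi|\le Ct(1-t)$, the derivatives remain bounded, and dominated convergence applies as $\delta\to0$. Both proofs are of Cramér–Rao type, in the spirit of Cacoullos (1982).

### A.1 Proof of Lemma 2.1

By symmetry across units,
$$\mathcal V=\int g^2-(N-1)\iint g(u)g(v)\,H(u,v)\,du\,dv,\tag{6}$$
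where $H(u,v)=-E[Z_1Z_2\mid U_1=u,U_2=v]$.

Under alternation, $-Z_1Z_2=(-1)^J$, where $J\sim\mathrm{Binomial}(N-2,|u-v|)$ counts the units in between. Hence $H=(1-2|u-v|)^{N-2}$. As $N$ is even, $(1-2t)^{N-2}$ is invariant under $t\mapsto1-t$, and so is $\omega^\circ$. Therefore
$$\mathcal V(\mathrm{alt})=\int_0^1(N-1)(1-2t)^{N-2}\omega^\circ(t)\,dt=E[\omega^\circ(\beta/2)].$$

Under pairing, $H$ is the probability that no unit lies between $u$ and $v$ and an even number lie below both. This is
$$H=\tfrac12\big[(1-|u-v|)^{N-2}+(1-u-v)^{N-2}\big].$$
Reflecting at $0$ and $1$ gives
$$(N-1)\int_0^1H(u,v)g(v)\,dv=\int_{-1}^1\frac{N-1}2(1-|t|)^{N-2}\,\tilde g(u+t)\,dt.$$
Since $\frac12\int_0^1g(u)[\tilde g(u+t)+\tilde g(u-t)]\,du=\int g^2-\omega(t)$, it follows that $\mathcal V(\mathrm{pair})=E[\omega(\beta)]$.

Now impose Assumption 1.2, so that $\omega$ and $\omega^\circ$ lie in $[0,B^2/2]$. For $0\le t\le1$, each equals $\frac12\int_0^{1-t}(g(u+t)-g(u))^2du$ plus a term in $[0,tB^2/2]$. Thus
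$$|\omega^\circ(t)-\omega(t)|\le tB^2/2\qquad(t\ge0).\tag{7}$$
The density of $\beta$ is at most $e^{2t}$ times that of $\eta/N$. Their total variation distance therefore satisfies
$$d_{TV}(\beta,\eta/N)\le E[1-e^{-2\beta}]\le2/N.\tag{8}$$
By Lemma B.2, $\Lambda_\kappa=E[\omega(\eta/\kappa)]$. So (8) gives $|\mathcal V(\mathrm{pair})-\Lambda_N|\le B^2/N$, and (7) and (8) give $|\mathcal V(\mathrm{alt})-\Lambda_{2N}|\le5B^2/(4N)$. ∎

### A.2 Proof of Lemma 2.2

Set $v_N=0$. For $k=N,\dots,1$, define
$$v_{k-1}=M_{N-k+1}(z_kg+v_k),\qquad J_k=z_kg+v_k-v_{k-1},\qquad r_k=\frac{N-k+1}{1-t}.$$
By the Markov property, $v_k(U_{(k)})$ is the conditional mean of $\sum_{j>k}z_jg(U_{(j)})$ given $U_{(1)},\dots,U_{(k)}$. The martingale differences of $S=\sum_kz_kg(U_{(k)})$ are therefore $(z_kg+v_k)(U_{(k)})-v_{k-1}(U_{(k-1)})$. Lemma B.1 gives
$$\mathrm{Var}[S]=\sum_k\int p_kJ_k^2,\qquad v_{k-1}'=-r_kJ_k.\tag{9}$$

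Let $y_0=0$, $y_k=z_kp_k\psi$, and $b_k=y_k'+r_k(y_k-y_{k-1})$. By (9) and integration by parts,
$$\int J_kb_k=\int J_ky_k'+\int v_{k-1}(y_k'-y_{k-1}')=\int z_kg\,y_k'+\int v_ky_k'-\int v_{k-1}y_{k-1}'.$$
The last two terms telescope to zero when summed over $k$. Since $\sum_kp_k=N$, we get $\sum_k\int J_kb_k=N\int g\psi'$. The inequality $p_kJ_k^2\ge2J_kb_k-b_k^2/p_k$ now yields
$$\mathrm{Var}[S]\ge2N\int g\psi'-\sum_k\int b_k^2/p_k.\tag{10}$$

It remains to evaluate the last sum. Note that
$$\frac{p_k'}{p_k}=\frac{k-1}t-\frac{N-k}{1-t},\qquad r_kp_{k-1}=\frac{k-1}t\,p_k\quad(k\ge2).$$
With $\delta_1=0$ and $\delta_k=I\{z_k\ne z_{k-1}\}$, these give
$$b_k=z_kp_k\Big(\psi'+\frac\psi{1-t}+2\delta_k\frac{k-1}t\psi\Big).$$
Hence
$$\sum_k\int\frac{b_k^2}{p_k}=N\int\Big(\psi'+\frac\psi{1-t}\Big)^2+\sum_k\delta_k\int p_k\frac{k-1}t\Big(2(\psi^2)'+\frac{4\psi^2}{1-t}+\frac{4(k-1)\psi^2}t\Big).$$
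The first integrand equals $\psi'^2+(\psi^2/(1-t))'$, so the first term is $N\int\psi'^2$. In the second, integrate $(\psi^2)'$ by parts, using that $p_k/t$ has logarithmic derivative $\frac{k-2}t-\frac{N-k}{1-t}$. The $k$th integral becomes $c_k(\psi)$. Substituting into (10) completes the proof. ∎

### A.3 Proof of Corollary 2.1

Keeping the non-switching ranks in the derivation of Theorem 2.1 adds $N^{-1}\sum_kP\{Z_{[k]}=Z_{[k-1]}\}\,c_k(\psi_{2N})$ to the lower bound. Here $B=2$, and the construction in Lemma B.2 gives
$$\psi_{2N}(t)=\frac{\pi\sin(\pi Nt)}{(4+\pi^2)N}.$$
Write $p_k(k-1)/t=Nq_k$, where $q_k$ is a unimodal Beta density bounded by $N-1$. Integration by parts gives $|\int q_k\cos(2\pi Nt)|\le1/\pi$. Since $\frac kt+\frac{N-k+2}{1-t}\ge N$,
$$c_k(\psi_{2N})\ge\frac{2\pi^2}{(4+\pi^2)^2}\int q_k\sin^2(\pi Nt)\ge\frac{\pi^2(1-1/\pi)}{(4+\pi^2)^2}>\frac1{30}.$$
∎

### A.4 Proof of Lemma 2.3

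I first show that
$$\int p_k(g-M_sg)^2\ge d_k\qquad\text{whenever }s=N-k+e\ge1\text{ with }e\in\{0,1\}.\tag{11}$$
Let $\mu=M_sg$, $r=s/(1-t)$ and
$$A=\frac{p_k'}{p_k}+r=\frac{k-1}t+\frac e{1-t}.$$
By Lemma B.1, $r(g-\mu)=-\mu'$. Hence
$$\int p_k(g-\mu)(\psi'+A\psi)=\int(g-\mu)(p_k\psi)'-\int\mu'p_k\psi=\int g\,(p_k\psi)'.$$
Integrating the cross term by parts gives
$$\int p_k(\psi'+A\psi)^2=\int p_k\psi'^2+\int p_k(rA-A')\psi^2,$$
where
$$rA-A'=\frac{s(k-1)}{t(1-t)}+\frac{k-1}{t^2}+\frac{e(N-k)}{(1-t)^2}\le W_k.$$
Now (11) follows from $x^2\ge2xy-y^2$ with $x=g-\mu$ and $y=\psi'+A\psi$.

Suppose $j=i+1$, and let $\mu=M_{N-i}g$. Conditioning on $U_{(i)}$ and using Lemma B.1,
$$E[(g(U_{(i)})-g(U_{(i+1)}))^2]=\int p_i(g-\mu)^2+\int p_{i+1}(g-\mu)^2.$$
This is at least $d_i+d_{i+1}$, by (11) with $e=0$ and $e=1$ respectively.

Suppose $j\ge i+2$. Given $U_{(i+1)},\dots,U_{(j-1)}$, the variables $U_{(i)}$ and $U_{(j)}$ are independent. Therefore
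$$E[(g(U_{(i)})-g(U_{(j)}))^2]\ge E\big[\mathrm{Var}[g(U_{(i)})\mid U_{(i+1)}]\big]+E\big[\mathrm{Var}[g(U_{(j)})\mid U_{(j-1)}]\big].$$
The second term is at least $d_j$, by Lemma B.1 and (11). The first is at least $d_i$ by the same argument after reflection, because replacing $(g(t),\psi(t),k)$ by $(g(1-t),-\psi(1-t),N+1-k)$ leaves $d_k$ unchanged. ∎

### A.5 Proof of Theorem 2.3

Center $g$, which does not change $\mathcal V$. By (6), pairing or alternation is at least as precise as complete randomization if its kernel $H$ is positive semidefinite.

For alternation, $H$ is convolution on the circle with $a(t)=(1-2t)^{N-2}$. This function is nonnegative, convex and symmetric about $1/2$. For $j\ge1$, two integrations by parts give
$$\int a(t)\cos(2\pi jt)=(2\pi j)^{-2}\int a''(t)(1-\cos 2\pi jt)\ge0.$$
All Fourier coefficients of $a$ are thus nonnegative, which proves (a).

For pairing,
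$$H(u,v)=\sum_{k\text{ even}}\binom{N-2}k\min\{u,v\}^k\min\{1-u,1-v\}^{N-2-k}.$$
Each summand is a product of positive semidefinite kernels. So pairing is at least as precise as complete randomization, for every $g$ and every even sample size.

Now fix a stratification into consecutive blocks. Under both it and pairing, assignments are centered and independent across blocks, so $N\mathcal V$ is a sum over blocks. Condition on the order statistics outside a block and apply the preceding comparison within it. Summing over blocks proves (b). ∎

### A.6 Proof of Theorem 2.4

The use of Ramsey's theorem to reduce an arbitrary rule to an order-based one follows Yao (1981).

For $x_1<\dots<x_N$, let $\Gamma(x)$ be the second-moment matrix of $(Z_{[1]},\dots,Z_{[N]})$ when $\sigma$ is applied to these covariates in random order. For each fixed $x$, this is also the second-moment matrix of an ordinal design. Its off-diagonal entries are nonpositive if $\sigma$ is stratified. With $\mathbf g=(g(U_{(k)}))_k$,
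$$N\mathcal V(\sigma;Q_\phi)=E\big[\mathbf g'\,\Gamma(\phi(U_{(1)}),\dots,\phi(U_{(N)}))\,\mathbf g\big].$$

Fix $\varepsilon>0$ and an integer $m\ge N$. Color each increasing $N$-tuple $x$ by $\Gamma(x)$, rounded down entrywise to multiples of $\varepsilon$. There are finitely many colors. By Ramsey (1930), there is an $m'$ such that any $m'$ real numbers contain $m$ whose $N$-subsets all have the same color.

Almost every choice of $m'$ numbers has the property that all its increasing $N$-tuples are Lebesgue points of $\Gamma$. Make such a choice, and let $a_1<\dots<a_m$ be a monochromatic subset. Put $\Gamma_0=\Gamma(a_1,\dots,a_N)$, and define
$$\phi_\delta(u)=a_j+\delta(mu-j+1)\qquad\text{for }u\in[(j-1)/m,\,j/m).$$
This function is strictly increasing for small $\delta$.

With probability at least $1-N^2/m$, the $U_i$ fall in distinct cells. Given those cells, the sorted covariates are uniform on a cube of side $\delta$. A corner of that cube is a Lebesgue point at which $\Gamma$ is entrywise within $\varepsilon$ of $\Gamma_0$. Hence
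$$\liminf_{\delta\to0}N\mathcal V(\sigma;Q_{\phi_\delta})\ge E[\mathbf g'\Gamma_0\mathbf g]-N^2\sup g^2\cdot(\varepsilon+2N^2/m).$$
Apply Theorem 2.1 or 2.2 to $\Gamma_0$, and then let $\varepsilon\to0$ and $m\to\infty$. Since $V^*$ does not depend on $\phi$, the result follows. ∎

### A.7 Proof of Theorem 3.1

*Upper bound.* Since $\sum_iZ_i=0$, assume $0\le g\le B$. Identical pairs contribute nothing. Chain $c$ contributes $\epsilon_ca_c$, where $\epsilon_c$ is the sign of its top unit. The number $a_c$ is an alternating sum of a decreasing sequence in $[0,B]$, so $a_c\in[0,B]$. Complete randomization of $m\ge2$ signs gives
$$E\Big[\Big(\sum_c\epsilon_ca_c\Big)^2\Big]=\frac m{m-1}\sum_c(a_c-\bar a)^2\le\frac{B^2m^2}{4(m-1)}\le\frac{B^2(m+2)}4.$$
The two groups are independent and contain at most $w+1$ chains in total. So $R\le B^2(w+5)/4$.

*Lower bound.* Let $x_1,\dots,x_w$ be mutually incomparable covariate values that remain after step (a). Each occurs an odd number of times in the sample. For $e\in\{0,1\}^w$, let $g_e$ equal $Be_j$ at $x_j$, equal $B$ at every other point that weakly exceeds some $x_j$ in all coordinates, and equal zero elsewhere. Then $g_e\in\mathbf G$.

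For any assignment $z$,
$$\sum_iz_ig_e(X_i)=\zeta_0+B\sum_je_j\zeta_j,$$
where $\zeta_0$ does not depend on $e$ and $\zeta_1,\dots,\zeta_w$ are odd integers. Under uniform $e$, this has variance at least $B^2w/4$. Averaging over the design proves the lower bound.

*Stratified designs.* Independently for each chain, set $g=B$ on its top $j$ units and $g=0$ on the rest, with $j$ uniform on $\{0,\dots,\ell\}$. These values extend to a member of $\mathbf G$.

Two units in the same chain differ with probability at least $1/(\ell+1)$. So do two units in different chains, because they are independent and each takes either value with at least that probability. The conditional version of (5) has nonnegative weights summing to $w\ell/2$, which gives the claim. ∎

### A.8 Proof of Theorem 4.1

Constants $C$ depend only on the bound on the outcomes. The rate conditions imply $L^2/N\to0$. For each full block $b$, let $A_b=\sum_{k\in b}(-1)^kG_{[k]}$. Put $S_N=E[\mathrm{Var}[G_i\mid U_i]]+\Lambda_{2N}$, so that $V_N=\mathrm{Var}[T_i]+S_N$.

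*Step 1: $E|N^{-1}\sum_bA_b^2-S_N|\to0$.* Let $\mathcal F_b$ be generated by the ordered data outside block $b$. Let $I_b$ be the interval between the two neighboring order statistics, and let $g_b^\circ$ be the periodic extension of $g$ from $I_b$. Lemma 2.1, applied on $I_b$ with $\beta\sim\mathrm{Beta}(1,L-1)$, gives
$$E[A_b^2\mid\mathcal F_b]=\frac L{|I_b|}\int_{I_b}\Big(\mathrm{Var}[G_i\mid U_i=u]+\frac12E_\beta\big[(g_b^\circ(u+|I_b|\beta/2)-g(u))^2\big]\Big)du\le CL.\tag{12}$$
Define
$$\lambda(u)=\mathrm{Var}[G_i\mid U_i=u]+\tfrac12E\big[(g^\circ(u+\eta/(2N))-g(u))^2\big].$$
By (7) and Lemma B.2, $\int\lambda=S_N+O(1/N)$.

Three replacements turn the integrand in (12) into $\lambda$:

- Replace $g_b^\circ$ by $g^\circ$. For $u$ uniform on $I_b$, this matters with probability at most $1/(2L)$.
- Replace $\beta$ by $\eta/L$. By (8), the total variation distance is at most $2/L$.
- Replace the exponential mean $|I_b|/(2L)$ by $1/(2N)$. The total variation distance is at most $|N|I_b|/L-1|$.

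So $\xi_b=A_b^2-\sum_{k\in b}\lambda(U_{(k)})$ satisfies
$$|E[\xi_b\mid\mathcal F_b]|\le C\big(1+\big|N|I_b|-L\big|\big).$$
The right side has mean $O(\sqrt L)$, because $|I_b|\sim\mathrm{Beta}(L+1,N-L)$.

The variable $\xi_b-E[\xi_b\mid\mathcal F_b]$ is $\mathcal F_{b'}$-measurable whenever $|b-b'|\ge2$. These centered variables are therefore uncorrelated at lags of two or more. Their variances are at most $CL^3$, by (12) and $|A_b|\le CL$. Hence
$$E\Big|\sum_b\xi_b\Big|\le C\big(N/\sqrt L+L\sqrt N\big)=o(N).$$
The $\lambda(U_i)$ are bounded and i.i.d., and fewer than $L$ units are left over. Step 1 follows.

*Step 2: the estimator.* Give every full block an independent fair sign $\epsilon_b$, which is used unless the block is audited. Then $\sum_iZ_iG_i=\sum_b\epsilon_bA_b+\Delta$. The term $\Delta$ is a sum of uncorrelated, centered contributions from the audit blocks and the final block. By (12), $E[\Delta^2]\le C(KL+L^2)=o(N)$. Thus, with a remainder that vanishes in mean square,
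$$\sqrt N(\hat\theta-\theta)=N^{-1/2}\sum_i(T_i-\theta)+N^{-1/2}\sum_b\epsilon_bA_b+o_P(1).$$
The two leading terms are uncorrelated, so Step 1 gives $N\cdot\mathrm{MSE}-V_N\to0$.

Since $\max_b|A_b|=o(\sqrt N)$, the characteristic function of the second term given the data is
$$\prod_b\cos(tA_b/\sqrt N)=e^{-t^2S_N/2}+o_P(1).$$
The first term is a function of the data and a normalized sum of bounded i.i.d. variables. So the characteristic function of $\sqrt N(\hat\theta-\theta)$ is $e^{-t^2V_N/2}+o(1)$.

*Step 3: the variance estimator.* Replacing $\hat\theta$ by $\theta$ changes $\hat V^{1/2}$ by at most $2\sqrt L\,|\hat\theta-\theta|=o_P(1)$. Let $\tau_k=(-1)^k(T_{[k]}-\theta)$. Since $2(Y_i-D_i\theta)=G_i+Z_i(T_i-\theta)-\theta$, the modified estimator is the average over audit blocks of
$$H_b=\frac1L\Big(A_b+\sum_{k\in b}Z_{[k]}\tau_k\Big)^2.$$
Under complete randomization in block $b$,
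$$E[H_b\mid\text{data}]=\frac{A_b^2}L+\frac1{L-1}\Big(\sum_{k\in b}\tau_k^2-\frac1L\Big(\sum_{k\in b}\tau_k\Big)^2\Big).$$
Applying (12) to $T$ in place of $G$ gives $E[(\sum_{k\in b}\tau_k)^2]\le CL$. By Step 1 and the law of large numbers, the average of $E[H_b\mid\text{data}]$ over all full blocks is $V_N+o_P(1)$. This average is the conditional mean of the modified estimator.

Finally, $0\le H_b\le CL$ and $E[H_b]\le C$, so $E[H_b^2]\le CL$. The audit blocks are a simple random sample and are randomized independently. The expected conditional variance of the modified estimator is therefore at most $CL/K\to0$. Hence $\hat V-V_N\to0$ in probability. The last claim follows from Step 2 and Slutsky's lemma, applied along subsequences on which $V_N$ converges. ∎

## B Auxiliary Lemmas

The variance formula in the first lemma is a case of an identity of Efron and Johnstone (1990).

**Lemma B.1.** *For bounded $F$ and $s\ge1$, define*
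$$M_sF(t)=(1-t)^{-s}\int_t^1F(u)\,s(1-u)^{s-1}du.$$
*Then $M_sF$ is bounded and locally Lipschitz on $[0,1)$, and $(M_sF)'=-\frac s{1-t}(F-M_sF)$ almost everywhere. For $s=N-k+1$,*
$$E[F(U_{(k)})\mid U_{(k-1)}]=M_sF(U_{(k-1)}),\qquad E\big[\mathrm{Var}[F(U_{(k)})\mid U_{(k-1)}]\big]=\int p_k(F-M_sF)^2.$$

*Proof.* The first statement follows by differentiation. Given $U_{(k-1)}=t$, the variable $U_{(k)}$ is the minimum of $s$ uniform draws from $(t,1)$, which gives the conditional mean. With $\mu=M_sF$,
$$\big((1-t)^s\mu^2\big)'=-s(1-t)^{s-1}\big(F^2-(F-\mu)^2\big).$$
Integrating from $t$ to $1$ gives $M_s(F^2)-\mu^2=M_s((F-\mu)^2)$. Evaluate at $U_{(k-1)}$ and take expectations. ∎

**Lemma B.2.** *Under Assumption 1.2, for $\kappa\ge1$, $\Lambda_\kappa=E[\omega(\eta/\kappa)]$. Moreover, there is $\psi_\kappa\in\Psi$ with*
$$\Phi_\kappa(\psi_\kappa)\ge\Lambda_\kappa-\frac{B^2}\kappa\Big(\frac12+\log2\kappa\Big).$$
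*In particular, (4) holds.*

*Proof.* Let $f$ be the convolution of $\tilde g$ with the density $\frac\kappa2e^{-\kappa|t|}$. Convolution multiplies the $j$th cosine coefficient by $\kappa^2/(\kappa^2+\pi^2j^2)$. Hence $\Lambda_\kappa=\int g(g-f)=E[\omega(\eta/\kappa)]$.

The function $f$ is continuously differentiable, even and 2-periodic, so $f'(0)=f'(1)=0$. Its derivative is Lipschitz, with $f''=\kappa^2(f-g)$ almost everywhere on $(0,1)$. Let $\psi=\psi_\kappa=-f'/\kappa^2$. Then $\psi\in\Psi$, $\psi'=g-f$, and $\kappa^2\int\psi^2=\int f\psi'$. Therefore
$$2\int g\psi'-\int\psi'^2-\kappa^2\int\psi^2=\int g\psi'=\Lambda_\kappa.$$

As $f$ is an average of values of $g$, we have $|\psi'|\le B$. The derivative of the convolution kernel has integral zero and $L^1$ norm $\kappa$, so $|f'|\le\kappa B/2$. Thus $|\psi(t)|\le B\min\{t,\,1-t,\,1/(2\kappa)\}$, and
$$2\kappa\int\frac{\psi^2}{t(1-t)}\le4\kappa B^2\int\min\Big\{t,\frac1{4\kappa^2t}\Big\}=\frac{B^2}\kappa\Big(\frac12+\log2\kappa\Big).$$
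The right side decreases in $\kappa\ge1$, and $\frac12+\log2<\frac32$, which gives (4). ∎
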